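# How Many Calibration Lines Does Parallel MR Imaging Need? Minimax Bounds for Smooth Coils and Textured Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that estimate an MR image and the coil sensitivities jointly are observed to need few auto-calibration signal (ACS) lines. We determine how many are needed in a nonparametric model. The sensitivities are Hölder smooth of order $\beta\ge1$ and allow stable $R$-fold unfolding. The $N\times N$ image is a cartoon plus independent Gaussian pixel texture with variance bounded above and below. For each mask containing every $R$-th line, we define a count $m$ of useful extra lines. For $1\le m\le cN$ and known noise level $\sigma\le1$, the minimax error of the sensitivities, modulo pointwise scaling, is
$$(Nm)^{-\beta/2}+(\sigma^2/(Nm))^{\beta/(2\beta+2)},$$
and that of the coil images is $\sigma+(Nm)^{-\beta/2}$, both up to logarithmic factors. Thus one extra line gives consistent calibration, whereas no method is uniformly consistent when $m=0$. Maps computed from a block of $W\le N/2-R$ ACS lines alone have worst-case error at least $cW^{-\beta}$, even without noise. The upper bounds are attained by a training-free iteration which, with high probability, converges linearly to a limit independent of its initialization. For Bernoulli line masks at a fixed sampling rate and fixed positive noise level, the calibration rate of fully sampled data is attained with no ACS block.

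**Key words.** Parallel MR imaging, auto-calibration, blind inverse problem, minimax rate, convergence analysis.

**AMS subject classifications.** 94A08, 62C20, 62G08, 65J22, 60B20

## 1. Introduction

Parallel imaging (PI) shortens a magnetic resonance scan by skipping lines of $k$-space and compensating with several receiver coils [15]. Let $x,t\in\{0,\dots,N-1\}$ be the phase-encoding and readout coordinates. After an inverse Fourier transform along the fully sampled readout direction, the data are
$$y(k,t)=N^{-1/2}\sum_{x=0}^{N-1}e^{-2\pi ikx/N}s(x,t)u(x,t)+\sigma e(k,t),\qquad k\in\Omega\subset\mathbb Z_N. \tag{1.1}$$
Here $u$ is the image, $s(x,t)\in\mathbb C^{N_c}$ collects the sensitivities of the $N_c$ coils, $\Omega$ is the mask, and $e$ is standard complex Gaussian white noise. We abbreviate (1.1) to $y=Av+\sigma e$, where $v=su$ is the vector of coil images.

The sensitivities are unknown, and there are two main ways to estimate them. **Pre-calibration** methods such as ESPIRiT [19, 11] compute maps from a central block of ACS lines and then keep them fixed. **Joint** methods such as JSENSE [22] and NLINV [18] infer the maps and the image from all the data.

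Yang, Wang, Wang, Sun and Xu [21] unrolled a joint method into a network, BPMRI-Net, and proved under conditions on its parameters that it converges linearly to a fixed point. In their experiments it remains accurate with fewer than ten ACS lines, where networks using ESPIRiT maps deteriorate. Their theorem does not relate the fixed point to the true image. They also ask for independence of the initialization, validity across coil configurations, and a statistical theory.

Behind these experiments lies a question that concerns every method: how accurate can joint estimation be with a given number of calibration lines, and is it provably better than pre-calibration? We answer it for smooth coils and textured images. The gain comes from the readout direction. An extra line contains $N$ samples, and a joint method can use all of them to learn a smooth function of two variables. A method confined to the ACS block is limited by the width of the block.

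**1.1. Our contributions.** The following results hold for Hölder smooth coils and cartoon-plus-texture images (Assumptions 3.1 and 3.2), at a known noise level $\sigma\le1$.

1. For masks containing every $R$-th line, we identify one integer $m=m(\Omega)$ that governs the problem. For $m\le cN$ we determine the minimax errors of the sensitivities and the coil images up to logarithms (Theorems 3.8 and 4.1). The lower bounds apply to every method, including networks that know the image distribution exactly.
2. The upper bounds are attained by an explicit iteration. With high probability it converges linearly to an initialization-independent limit, uniformly over all admissible coil arrays.
3. We separate joint estimation from pre-calibration (Theorem 4.2). Without noise, matching the worst-case accuracy of $m$ jointly used lines takes an ACS block of at least $c\sqrt{Nm/\log N}$ lines.
4. For Bernoulli masks with fixed sampling rate and fixed $\sigma>0$, ACS lines do not improve the order of the calibration error (Theorem 4.4).

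**1.2. Related work.** The guarantees for joint estimation that we know of place the sensitivities in a fixed finite-dimensional space. Bauer and Clason [2] derive limits for exact reconstruction in a Fourier model. Plonka and Riebe [14] prove generic exact recovery of trigonometric polynomial sensitivities from a sufficiently large ACS block. Ni and Strohmer [12] prove stable recovery of sparse images under random sampling and a random subspace model for the coils. The error bounds of [1] take the sensitivities as known. We know of no earlier minimax theorem for calibration, and no earlier proof that joint estimation has a better rate than pre-calibration.

Our estimator uses established ideas. Regressing extra lines on regularly sampled ones is the principle of AUTO-SMASH [9] and GRAPPA [8]. Composing the fitted shifts is the GRAPPA operator formalism [7], recently developed in [20]. In [3] this formalism is used with no extra lines; Theorem 4.1 shows that this cannot succeed uniformly over our class. Pointwise eigenvectors appear in [19], local coil compression in [23], and the errors-in-variables view of GRAPPA in [4]. The noise correction is classical [5], and Theorem 4.4 uses Parzen's normalization of covariances with missing observations [13].

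The proofs use matrix concentration [16], a decoupling and self-bounding argument in the style of [10], Assouad's lemma [17], and a variant of the van Trees argument [6].

**1.3. Organization of the paper.** Section 2 constructs the estimator. Section 3 proves its convergence and accuracy. Section 4 gives the lower bounds and their consequences for the number of ACS lines, and section 5 concludes. Longer proofs are in the appendices.

## 2. Proposed method

We first rewrite the bilinear problem as a linear regression, then estimate its coefficients, and finally state the iteration.

**2.1. Model.** The data are unchanged if $s$ is multiplied and $u$ is divided by a nonvanishing function. We therefore estimate the invariant quantities $v=su$ and $\Pi=ss^*/|s|^2$. Errors are measured in the norm
$$\|F\|_N^2=N^{-2}\sum_{x,t}|F(x,t)|^2,$$
where $|\cdot|$ is the Euclidean or Frobenius norm. The error of the sum-of-squares image $|\hat v|$ is at most $\|\hat v-v\|_N$.

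Let $N=RM$ with $2\le R\le N_c$. Except in subsection 4.3, $\Omega$ contains every multiple of $R$ and is otherwise arbitrary.

**Definition 2.1 (Calibration number).** We set
$$m=m(\Omega)=\min_{p\mid R,\ p\text{ prime}}\#\{k\in\Omega:p\nmid k\},\qquad n=Nm .$$

Adding one line coprime to $R$ gives $m=1$. Adding a block of $W$ lines gives $\lfloor W/2\rfloor\le m\le W$.

Assume $m\ge1$. Let $m_r$ be the number of lines congruent to $r$ modulo $R$, and put $\mathcal R=\{1\le r<R:m_r\ge m/R\}$. For each prime $p\mid R$, some $r\in\mathcal R$ is not divisible by $p$. Hence there are integers $0\le\gamma_r<R$ with $\sum_{r\in\mathcal R}\gamma_rr\equiv1\pmod R$.

For $0\le x<M$ define the vector and the $N_c\times R$ matrix
$$U(x,t)=(u(x+jM,t))_{j=0}^{R-1},\qquad S(x,t)=[s(x+jM,t)]_{j=0}^{R-1}.$$
Put $\zeta=e^{-2\pi i/R}$, $Z=\operatorname{diag}(1,\zeta,\dots,\zeta^{R-1})$ and $\nu=\sqrt R\,\sigma$. Fourier inversion of $\sqrt R\,y$ on the multiples of $R$ gives the aliased images
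$$a=SU+\nu g, \tag{2.1}$$
with $g$ standard white noise.

For a residue $r\in\mathcal R$ and a coil $l$, let $b(t)\in\mathbb C^{m_r}$ list the values $\sqrt R\,y_l(k,t)$ with $k\equiv r$. Then
$$b(t)=\sum_{x<M}\varphi_x\,[SZ^rU]_l(x,t)+\nu e_r(t),\qquad \varphi_x=M^{-1/2}(e^{-2\pi ikx/N})_{k\in\Omega,\,k\equiv r}. \tag{2.2}$$
The white noise $e_r$ is independent of $g$. Moreover $|\varphi_x|^2=m_r/M$ and $\sum_x\varphi_x\varphi_x^*=I$.

If $Q$ is an $R\times N_c$ matrix with $QS$ invertible, put $G_r=SZ^r(QS)^{-1}$. Since $SZ^rU=G_r(QSU)$, equation (2.2) is linear in $G_r$, and $Qa$ is a noisy observation of its regressors.

**Property 2.2.** *Let*
$$T=\prod_{r\in\mathcal R}(G_rQ)^{\gamma_r},\qquad P_j=\frac1R\sum_{r=1}^R\zeta^{-jr}T^r. \tag{2.3}$$
*Then $P_j$ is a rank-one idempotent whose range is spanned by $s(x+jM,t)$.*

*Proof.* We have $(G_rQ)(G_{r'}Q)=G_{r+r'}Q$, so $T^r=SZ^r(QS)^{-1}Q$. The matrix $R^{-1}\sum_r\zeta^{-jr}Z^r$ is the $j$-th coordinate projection. ∎

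**2.2. Model optimization.** Fix an integer $h$. Partition $\{0,\dots,M-1\}$ and $\{0,\dots,N-1\}$ into intervals of lengths between $h$ and $2h$. Their products are *cells*, and the cells sharing a $t$-interval form a *strip*.

Split each $t$-interval into consecutive triples $(t-1,t,t+1)$, leaving at most two positions over. Call $t-1$ a *pilot* position and call $t,t+1$ *paired* positions. Let $\mathcal T$ be the set of middle positions in the strip, and write $\Delta F(x,t)=F(x,t+1)-F(x,t)$.

On each cell, average $aa^*$ over the pilot pixels. Let the columns of $Q^*$ be $R$ leading orthonormal eigenvectors of this average.

Now fix a strip, a residue $r\in\mathcal R$ and a coil $l$. Let $\mathcal P$ be the space of $\mathbb C^{1\times R}$-valued functions on the strip that are polynomials of degree at most $\ell=\lceil\beta\rceil-1$ on each cell. For $w\in\mathcal P$ and a $\mathbb C^R$-valued field $z$, define
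$$\|w\|^2=\frac{m_r}M\sum_{\text{paired pixels}}|w|^2,\qquad (X[z]w)(t)=\sum_{x<M}\varphi_x\,\Delta(wz)(x,t)\quad(t\in\mathcal T).$$
Adjoints refer to this norm on $\mathcal P$ and the Euclidean norm on the data. With $\tilde X=X[Qa]$, we estimate row $l$ of $G_r$ by
$$\hat w=\Gamma^{-1}\tilde X^*\Delta b,\qquad \Gamma=\tilde X^*\tilde X-\nu^2I. \tag{2.4}$$
If $\Gamma$ is not positive definite, set $\hat w=0$. These rows form $\hat G_r$.

Insert $\hat G_r$ into (2.3), multiplying in a fixed order. Let $\hat s(x+jM,t)$ be a leading unit left singular vector of $\hat P_j$, with ties broken by a fixed rule. As a safeguard, if the matrix $[\hat s(x+jM,t)]_j$ has smallest singular value below $\kappa/(2B)$, replace its columns by the first $R$ coordinate vectors. The constants $\kappa$ and $B$ are specified in section 3. Finally put $\hat\Pi=\hat s\hat s^*$.

**2.3. Unrolled iteration.** The estimator can be computed by two update blocks.

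> **Algorithm 2.1.**
> **Input:** $y,\Omega,\sigma,h$ and arbitrary initial values.
> 1. Compute $a$ and the matrices $Q$.
> 2. **(S-Update)** For each strip, residue and coil, iterate
> $$w\leftarrow(\tilde X^*\tilde X+I)^{-1}\big(\tilde X^*\Delta b+(1+\nu^2)w\big).$$
> 3. Form $\hat\Pi$ from the limits, which are given by (2.4) when $\Gamma\succ0$. Otherwise use $\hat w=0$.
> 4. **(U-Update)** Iterate
> $$v\leftarrow\hat\Pi\big(v-A^*(Av-y)\big).$$
>
> **Output:** $\hat\Pi$ and the limit $\hat v$.

We write $v^{\rm or}$ for the limit of step 4 with the true $\Pi$. This is the oracle least-squares (SENSE) reconstruction from all acquired lines.

## 3. Convergence and accuracy

Fix $\beta\ge1$, $0<\kappa\le1/2$ and $B$. The $C^\beta$ norm is the maximum of the sup norms of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder seminorms of those of order $\ell$. To make the coil class nontrivial, we take $B\ge2\|s^\circ\|_{C^\beta}$, where
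$$s^\circ(\bar x,\bar t)=R^{-1/2}(1,e^{2\pi i\bar x},\dots,e^{2\pi i(R-1)\bar x},0,\dots,0). \tag{3.1}$$
Positive constants $c,C,C_0,N_0$ depend only on $N_c,R,\beta,\kappa,B$. Throughout, $N\ge N_0$ and $\sigma\in[0,1]$ is known.

**Assumption 3.1 (Smooth coils).** The vector $s(x,t)$ is the value at $(x/N,t/N)$ of a function on $[0,1]^2$ with $\|s\|_{C^\beta}\le B$. On $[0,1/R]\times[0,1]$, the matrix $[s(\bar x+j/R,\bar t)]_{j=0}^{R-1}$ has smallest singular value at least $\kappa$. We denote this class by $\mathcal S$.

**Assumption 3.2 (Cartoon plus texture).** The image is $u=f+\xi$. The deterministic part satisfies $|f|\le B$ and $\sum_{t=0}^{N-2}|\Delta f(x,t)|^2\le B^2$ for every $x$. The values $\xi(x,t)\sim\mathcal{CN}(0,\rho(x,t)^2)$ are independent of each other and of $e$, and $\kappa\le\rho\le B$.

**Remark 3.3.** The singular value condition says that SENSE would be stable if $s$ were known. No periodicity or band limit is imposed. Both $f$ and $\rho$ are unknown and may be discontinuous. A bounded $f$ with bounded variation along each readout line is admissible for suitable $B$. The texture cannot simply be dropped; see Remark B.1.

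**Condition 3.4 (Cell size).** For a sufficiently large $C_0$,
$$h=\left\lceil N\max\left\{C_0(\log N/n)^{1/2},\ (\sigma^2/n)^{1/(2\beta+2)}\right\}\right\rceil .$$

Put
$$\varepsilon=(\log N/n)^{\beta/2}+(\sigma^2/n)^{\beta/(2\beta+2)},\qquad \delta=(h/N)^\beta,\qquad \theta_r=\frac{M}{m_rh^2}.$$
Since $N\le n\le N^2$, we have $h\ge C_0\sqrt{\log N}$, and $h/N\to0$ uniformly as $N\to\infty$. For $r\in\mathcal R$ we have $\theta_r\le N^2/(nh^2)$, so
$$\theta_r\log N\le C_0^{-2},\qquad \delta^2+\sigma^2\theta_r+N^{-2\beta}\le C\varepsilon^2. \tag{3.2}$$

The analysis faces three difficulties. **(1)** The number of unknowns may be within a logarithmic factor of the number of equations, and equations from different lines are dependent. **(2)** Edges can make $\tilde X$ large in some directions, so they are not a small perturbation. **(3)** The regressors are noisy. The key is a lower bound for $\Gamma$ relative to the contribution of the edges (Lemma 3.6).

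Write $QSU=\alpha_0+\alpha_1$, where $\alpha_0$ comes from $f$ and $\alpha_1$ from $\xi$. Put $X_0=X[\alpha_0]$ and $\Lambda=I+X_0^*X_0$. The next three lemmas assume Assumptions 3.1 and 3.2, Condition 3.4, and $m\ge1$. They are proved in Appendix A.

**Lemma 3.5.** *With probability at least $1-N^{-2\beta}$, we have $\sigma_{\min}(QS)\ge c$ throughout the rectangle spanned by each cell.*

**Lemma 3.6.** *There is an event $\mathcal E$, determined by $a$ and of probability at least $1-CN^{-2\beta}$, on which Lemma 3.5 holds and $\Gamma\succeq c\Lambda$ for every strip and every $r\in\mathcal R$.*

**Lemma 3.7.** *For every $r\in\mathcal R$,*
$$\mathbb E\Big[1_{\mathcal E}\sum_{x<M,\,t}|\hat G_r-G_r|^2\Big]\le CN^2\varepsilon^2 .$$

**Theorem 3.8.** *Let $\Omega$ contain every multiple of $R$, with $m(\Omega)\ge1$. Under Assumptions 3.1 and 3.2 and Condition 3.4, with probability at least $1-CN^{-2\beta}$ both updates of Algorithm 2.1 are contractions with factor at most $1-c$. On this event they converge linearly, and the output is independent of the initialization. Moreover,*
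$$\mathbb E\|\hat\Pi-\Pi\|_N^2\le C\varepsilon^2,\qquad \mathbb E\|\hat v-v^{\rm or}\|_N^2\le C\varepsilon^2\log N, \tag{3.3}$$
$$\mathbb E\|\hat v-v\|_N^2\le C(\sigma^2+n^{-\beta})\log^{\beta+1}N. \tag{3.4}$$

*Proof.* **Contraction.** On $\mathcal E$, the linear part of the S-Update has norm at most $(1+\nu^2)/(1+\nu^2+c)$, and $\nu^2\le R$.

The operator $A^*A$ is an orthogonal projection. For $z$ in the range of $\hat\Pi$, keeping only the multiples of $R$ and using the safeguard gives
$$|Az|^2\ge\frac1R\sum_{x<M,\,t}\Big|\sum_jz(x+jM,t)\Big|^2\ge\frac{\kappa^2}{4B^2R}|z|^2 .$$
Thus $\|\hat\Pi(I-A^*A)\|\le q:=(1-\kappa^2/(4B^2R))^{1/2}$ for all data. The same holds for $\Pi$.

**Sensitivities.** On $\mathcal E$ the matrices $G_r$ are bounded. The map (2.3) is polynomial, and $P_j$ has rank one and norm at least $1$. If $\|\hat P_j-P_j\|\le1/2$, then $|(I-\Pi)\hat s|\le2\|\hat P_j-P_j\|$. Since $|\hat\Pi-\Pi|\le\sqrt2$ always, before the safeguard we have
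$$|\hat\Pi-\Pi|(x+jM,t)\le C\sum_{r\in\mathcal R}|\hat G_r-G_r|(x,t).$$
The normalized columns of $S$ form a matrix with smallest singular value at least $\kappa/B$. The safeguard therefore acts only where $\sum_j|\hat\Pi-\Pi|^2\ge\kappa^2/(4B^2)$, and it increases the loss by at most a constant factor. Lemmas 3.6 and 3.7 and (3.2) give the first bound in (3.3).

**Images.** Put $z^{\rm or}=v^{\rm or}-A^*(Av^{\rm or}-y)$. Subtracting the two fixed-point equations gives
$$\hat v-v^{\rm or}=\hat\Pi(I-A^*A)(\hat v-v^{\rm or})+(\hat\Pi-\Pi)z^{\rm or}.$$
Hence $\|\hat v-v^{\rm or}\|_N\le(1-q)^{-1}\|\hat\Pi-\Pi\|_N\max|z^{\rm or}|$.

Both $v^{\rm or}-v$ and $z^{\rm or}-v$ are images of $\sigma e$ under deterministic operators of norm at most $C$. Each pixel of $z^{\rm or}$ is thus Gaussian with bounded mean and covariance. For large $C$, the event $\max|z^{\rm or}|^2>C\log N$ contributes at most $N^{-2\beta}$ to $\mathbb E\max|z^{\rm or}|^2$. This proves the second bound in (3.3).

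Finally, the eigenvalues of $\Pi A^*A\Pi$ on the $N^2$-dimensional range of $\Pi$ lie in $[c,1]$, so
$$\sigma^2\le\mathbb E\|v^{\rm or}-v\|_N^2\le C\sigma^2. \tag{3.5}$$
Together with $(\sigma^2/n)^{\beta/(\beta+1)}\le\sigma^2+n^{-\beta}$, this gives (3.4). ∎

## 4. Effect of the number of ACS lines

In the lower bounds the pixels of $u$ are independent $\mathcal{CN}(0,1)$ variables, a special case of Assumption 3.2. The estimator may know this distribution.

**4.1. Limits for every method.**

**Theorem 4.1.** *Let $\Omega$ contain every multiple of $R$, and let $1\le m(\Omega)\le cN$. All estimators $\tilde\Pi,\tilde v$ satisfy*
$$\sup_{s\in\mathcal S}\mathbb E\|\tilde\Pi-\Pi\|_N^2\ge c\big(n^{-\beta}+(\sigma^2/n)^{\beta/(\beta+1)}\big),$$
$$\sup_{s\in\mathcal S}\mathbb E\|\tilde v-v\|_N^2\ge c(\sigma^2+n^{-\beta}).$$
*If $m(\Omega)=0$, both suprema are at least $c$, even when $\sigma=0$.*

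*Proof.* See Appendix B. ∎

Thus Algorithm 2.1 is minimax up to logarithms in this range. For the sensitivities it is minimax up to a constant whenever $\sigma^2\ge n^{-\beta}\log^{\beta+1}N$. The positions of the extra lines affect these rates only through $m(\Omega)$.

**4.2. Limits for pre-calibration.**

**Theorem 4.2.** *Let $\tilde\Pi$ be a field of rank-one orthogonal projectors computed from $W$ consecutive lines alone, where $1\le W\le N/2-R$. Let $\tilde v$ be any estimator based on all the data that satisfies $\tilde\Pi\tilde v=\tilde v$. Then, even when $\sigma=0$,*
$$\sup_{s\in\mathcal S}\mathbb E\|\tilde\Pi-\Pi\|_N^2\ge cW^{-2\beta},\qquad \sup_{s\in\mathcal S}\mathbb E\|\tilde v-v\|_N^2\ge cW^{-2\beta}.$$

*Proof.* Take $s^\circ$ from (3.1). Its $R$ translates by multiples of $1/R$ are orthonormal. Put $s'=s^\circ(\cdot+1/R)$, $L=W+R-1$, $\delta_0=\eta L^{-\beta}$ and
$$s^\pm=s^\circ\pm\delta_0e^{2\pi iL\bar x}s'.$$
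For a small constant $\eta$, both arrays belong to $\mathcal S$.

The data are centered circular Gaussian and independent across $t$. The covariance of lines $k$ and $k'$ depends on $s$ only through the discrete Fourier coefficient of $ss^*$ at $k-k'$. The difference $s^+s^{+*}-s^-s^{-*}$ contains only frequencies $d$ with $W\le|d|\le W+2R-2$. None is congruent modulo $N$ to a difference of two lines of the block. Hence $\tilde\Pi$ has the same law under both arrays.

The angle between $s^+$ and $s^-$ is $2\arctan\delta_0$. At a given pixel, let $E_\pm$ be the event that the range of $\tilde\Pi$ makes an angle at least $\arctan\delta_0$ with $s^\pm$. Then $\mathbb P(E_+)+\mathbb P(E_-)\ge1$, which gives the first claim.

Under $s^\pm$, we have $|\tilde v-v|^2\ge\delta_0^2|u|^21_{E_\pm}$. Since $\mathbb P(|u|^2\le\lambda)\le\lambda$, every event $E$ satisfies $\mathbb E[|u|^21_E]\ge\mathbb P(E)^2/2$. The two risks therefore sum to at least $\delta_0^2/4$. ∎

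The constraint on $\tilde v$ says that the coil images are the fixed maps times a reconstructed image. That image may be produced by any network.

**Corollary 4.3.** *In the setting of Theorem 3.8, let $N\to\infty$ with $\sigma=\sigma_N>0$. If*
$$m\ge\max\{1,\ \sigma^{-2/\beta}N^{-1}\log^3N\},$$
*then $\mathbb E\|\hat v-v\|_N^2=(1+o(1))\,\mathbb E\|v^{\rm or}-v\|_N^2$. Conversely, in the ranges of Theorems 4.1 and 4.2, a worst-case risk of $O(\sigma^2)$ requires $m\gtrsim\sigma^{-2/\beta}/N$ for any method, and $W\gtrsim\sigma^{-1/\beta}$ for pre-calibration.*

*Proof.* The hypothesis gives $\varepsilon^2\log N\le C\sigma^2(\log N)^{-1/2}$. Apply (3.3), (3.5) and the two lower bounds. ∎

For example, take $\sigma=(N^{-1}\log^3N)^{\beta/2}$. One extra line then gives the oracle risk with its exact leading constant. Pre-calibration needs at least order $\sqrt N/\log^{3/2}N$ lines to come within a constant factor.

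**4.3. Random masks.**

**Theorem 4.4.** *Let $\Omega$ contain each line independently with a fixed probability $p_0>0$, independently of $u$ and $e$. Suppose that Assumption 3.2 holds, $\|s\|_{C^\beta}\le B$ and $|s|\ge\kappa$. There is an explicit estimator with*
$$\mathbb E\|\hat\Pi-\Pi\|_N^2\le C(p_0)N^{-2\beta/(\beta+1)}.$$
*For fixed $\sigma>0$, no estimator has worst-case risk of smaller order, even from fully sampled data.*

*Proof.* See Appendix C. ∎

This theorem concerns the sensitivities only. It holds even when the acceleration $1/p_0$ exceeds the number of coils.

## 5. Conclusion and discussion

For smooth coils and textured images, $m$ useful lines added to an equispaced mask act as $Nm$ samples of the sensitivities. This quantity determines the minimax error up to logarithms when $m\le cN$. The error is attained by a linearly convergent method that needs no training for a particular coil array.

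The results have limitations. The texture is independent across pixels and present throughout the field of view, so empty backgrounds and correlated textures are not covered. The constants deteriorate as the texture weakens or the unfolding becomes ill conditioned, and we make no numerical claim at clinical matrix sizes. Logarithmic gaps remain, and the low-noise rate for random masks is open. Finally, the lower bounds of Theorem 4.1 apply to BPMRI-Net, but we do not prove that a trained BPMRI-Net attains them.

## Appendix A. Proofs of Lemmas 3.5–3.7

Constants in the first two proofs do not depend on $C_0$. We choose $C_0$ large and then choose $N_0$.

**Proof of Lemma 3.5.** Let $\hat C$ be the pilot average on a cell, and let $S_0$ be the value of $S$ at one of its corners. Since $S$ is Lipschitz and $\kappa^2I\preceq\mathbb EUU^*\preceq CI$,
$$\mathbb E\hat C=S_0VS_0^*+\nu^2I+O(h/N),\qquad \kappa^2I\preceq V\preceq CI .$$
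The average has at least $ch^2$ independent subexponential terms. By Bernstein's inequality,
$$\|\hat C-S_0VS_0^*-\nu^2I\|\le\kappa^4/4$$
except with probability $Ce^{-ch^2}$. On this event,
$$\lambda_{\min}(Q\hat CQ^*)=\lambda_R(\hat C)\ge\nu^2+3\kappa^4/4 .$$
Hence $QS_0VS_0^*Q^*\succeq\kappa^4I/2$ and $\sigma_{\min}(QS_0)\ge c$. As $h/N$ is small, the bound extends to the whole rectangle. A union bound and $h^2\ge C_0^2\log N$ finish the proof. ∎

From now on, condition on pilot data for which Lemma 3.5 holds. The data at paired positions are independent of the pilot data. Fix a strip and a residue, and write $\mu=m_r$, $\theta=\theta_r$ and $d=\dim\mathcal P\le CM/h$.

Rescaling a cell and using equivalence of norms on polynomials gives, for large $h$,
$$\sup_{\rm cell}|w|^2+h^2\sup_{\rm cell}|\Delta w|^2\le Ch^{-2}\sum_{\text{paired pixels of the cell}}|w|^2\le C\theta\|w\|^2. \tag{A.1}$$
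Fix an orthonormal basis $\mathcal B$ of $\mathcal P$ whose elements are each supported on one cell.

**Proof of Lemma 3.6.** Call a field $z$ *admissible* if its pixels are independent centered circular Gaussian vectors with covariance at most $CI$.

*Step 1: products with a fixed operator.* Let $i=(x,t',j)$ range over paired pixels and components. Then
$$X[z]=\sum_iz_iA_i,\qquad A_i=\psi_i\lambda_i .$$
Here $\lambda_iw=w_j(x,t')$, and $\psi_i$ is $\pm\varphi_x$ placed in the data block of the pair containing $t'$. By (A.1), $\|\lambda_i\|^2\le C\theta$. Also $\sum_i\psi_i\psi_i^*=2RI$. Therefore
$$\sum_iA_i^*A_i=I,\qquad\sum_iA_iA_i^*\preceq C\theta I. \tag{A.2}$$
For an operator $Y$ from $\mathcal P$ to the data space, put
$$[Y]^2=\max_{\rm cells}\ \sum_{i\in\rm cell}\|Y^*\psi_i\|^2 .$$
The operator $\sum_iA_i^*YY^*A_i=\sum_i\|Y^*\psi_i\|^2\lambda_i^*\lambda_i$ is block diagonal over cells. Its norm is thus at most $C\theta[Y]^2$.

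We use Tropp's inequality [16, Theorem 1.5]. A centered Gaussian $d\times d$ matrix $H$ satisfies
$$\mathbb P(\|H\|\ge\lambda)\le2d\,e^{-\lambda^2/(2V)},\qquad V=\max\{\|\mathbb EHH^*\|,\|\mathbb EH^*H\|\}.$$
For $H=X[z]^*Y$ with $z$ admissible, both second moments are at most $C$ times their values for white $z$. Set $\tau=(2\beta+2)\log N$, so that $\tau\theta\le(2\beta+2)C_0^{-2}$. Integrating the tail gives, for deterministic $Y$,
$$\|X[z]^*Y\|_{L^\tau}\le C\sqrt{\tau\theta}\,(\|Y\|+[Y]), \tag{A.3}$$
where the left side is the $L^\tau$ norm of the operator norm.

*Step 2: the cartoon.* By Assumptions 3.1 and 3.2, $|\alpha_0|\le C$ and $\sum_{t\in\mathcal T}|\Delta\alpha_0(x,t)|^2\le C$. For $w\in\mathcal B$, (A.1) therefore gives $\sum_{t\in\mathcal T}|\Delta(w\alpha_0)(x,t)|^2\le C\theta$. Applying Cauchy–Schwarz within the cell of each $w$, we get
$$\sum_{w\in\mathcal B}\sum_{t\in\mathcal T}\Big|\sum_{x'}\varphi_x^*\varphi_{x'}\,\Delta(w\alpha_0)(x',t)\Big|^2\le Ch\theta\sum_{x'<M}|\varphi_x^*\varphi_{x'}|^2=Ch\theta\frac\mu M .$$
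Summing over the at most $2h$ values of $x$ in a cell yields $[X_0]^2\le Ch^2\theta\mu/M=C$.

The operator $Y=X_0\Lambda^{-1/2}$ has $\|Y\|\le1$ and $[Y]\le[X_0]$. Hence
$$\|X[z]^*X_0\Lambda^{-1/2}\|_{L^\tau}\le C\sqrt{\tau\theta}. \tag{A.4}$$

*Step 3: the texture and noise.* On each cell, (A.2) gives
$$\mathbb E\sum_{i\in\rm cell}\|X[z]^*\psi_i\|^2\le C\theta h^2\mu/M=C .$$
The square root of this sum is a seminorm of $z$. It is at most $\sqrt{2R}$ times the Frobenius norm of $X[z]$, and the square of that norm is at most $2\sum_{w\in\mathcal B}\sum_{x,t}|wz|^2\le C\theta|z|^2$. Gaussian concentration and a maximum over at most $N$ cells now give
$$\big\|[X[z]]\big\|_{L^\tau}\le C(1+\sqrt{\tau\theta})\le C .$$

Let $D=X[z]^*X[z]-\mathbb EX[z]^*X[z]$, and let $z'$ be an independent copy of $z$. The pair $(z+z',z-z')/\sqrt2$ has the same law as $(z,z')$, so
$$X[z]^*X[z]-X[z']^*X[z']\ \overset{\rm law}=\ X[z]^*X[z']+X[z']^*X[z]. \tag{A.5}$$
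By Jensen's inequality and (A.3), applied conditionally on $z'$,
$$\|D\|_{L^\tau}\le C\sqrt{\tau\theta}\,(1+\|X[z]\|_{L^\tau}).$$
Also $\|X[z]\|\le1+\|X[z]\|^2\le C+\|D\|$. For large $C_0$ we can absorb the last term and obtain
$$\|D\|_{L^\tau}\le C\sqrt{\tau\theta}. \tag{A.6}$$

*Step 4: conclusion.* Take $z=\alpha_1+\nu Qg$. The field $Qg$ is white and independent of $\alpha_1$, so by (A.2)
$$\Gamma=X_0^*X_0+\mathbb EX[\alpha_1]^*X[\alpha_1]+D+X[z]^*X_0+X_0^*X[z].$$
The covariance of $\alpha_1$ is at least $cI$. The first two terms therefore sum to at least $c\Lambda$.

By (A.4), (A.6) and Markov's inequality, except with probability $2N^{-2\beta-2}$, the remaining terms sum to at least $-C\sqrt{\tau\theta}\,\Lambda$. Choose $C_0$ large and take a union bound over strips and residues. ∎

**Proof of Lemma 3.7.** On each cell, $G_r$ has bounded $C^\beta$ norm. Let $w^\circ$ be the cellwise Taylor polynomial of its row $l$, and let $E$ be the remainder. Since $\beta\ge1$,
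$$|w^\circ|\le C,\qquad|E|\le C\delta,\qquad|\Delta E|\le C\delta/h .$$
Put $\alpha=\alpha_0+\alpha_1$, $X_g=X[Qg]$ and $\eta(t)=\sum_x\varphi_x\Delta(E\alpha)(x,t)$. Then $\Delta b=X[\alpha]w^\circ+\eta+\nu\Delta e_r$ and $\tilde X=X[\alpha]+\nu X_g$. It follows that, on $\mathcal E$,
$$\Gamma(\hat w-w^\circ)=\tilde X^*\eta+\nu\tilde X^*\Delta e_r-\nu X[\alpha]^*X_gw^\circ-\nu^2(X_g^*X_g-I)w^\circ. \tag{A.7}$$
On this event $\|\Gamma^{-1}\Lambda^{1/2}\|\le C$. Also $\|\Gamma^{-1}\tilde X^*\|\le C$, because $\tilde X^*\tilde X=\Gamma+\nu^2I$.

We bound the contribution of each term of (A.7) to $\mathbb E[1_{\mathcal E}\|\hat w-w^\circ\|^2]$.

- The first contributes at most $C\,\mathbb E|\eta|^2$.
- The second contributes at most $C\nu^2d$, because $\Delta e_r$ has covariance $2I$ and is independent of $a$.
- In the third, $X_gw^\circ$ is centered, independent of $\alpha$, and has covariance at most $CI$. The contribution is at most $C\nu^2\,\mathbb E\operatorname{tr}(\Lambda^{-1}X[\alpha]^*X[\alpha])\le C\nu^2d$.
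- For the fourth, let $X_g'$ be an independent copy of $X_g$. Jensen's inequality and (A.5) bound the contribution by $C\nu^4\,\mathbb E\|X_g'^*X_gw^\circ\|^2\le C\nu^4d$.

The texture contributes at most $C\delta^2\mu h$ to $\mathbb E|\eta|^2$. Since $\sum_x\varphi_x\varphi_x^*=I$, the cartoon contributes at most
$$\sum_{x<M,\ t\in\mathcal T}|\Delta(E\alpha_0)|^2\le C\delta^2\sum_{x<N,\ t\in\mathcal T}\big(|\Delta f|^2+h^{-2}\big).$$
Summed over strips, these two contributions are at most $C\delta^2(\mu N+N+MN/h^2)\le C\delta^2\mu N$. The dimensions $d$ sum to at most $CMN/h^2=C\mu N\theta$. Hence
$$\sum_{\rm strips}\mathbb E\big[1_{\mathcal E}\|\hat w-w^\circ\|^2\big]\le C\mu N(\delta^2+\sigma^2\theta).$$
By (A.1), the sum of $|w|^2$ over all pixels of a strip is at most $C(M/\mu)\|w\|^2$. Add the Taylor remainder, sum over coils, and use (3.2). ∎

## Appendix B. Proof of Theorem 4.1

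Let the prime $p$ attain the minimum in Definition 2.1. Pair each pixel $\mathbf x=(x,t)$ having $x<M$ with $\mathbf x'=(x+N/p,t)$. Lines divisible by $p$ depend on these two pixels only through $v(\mathbf x)+v(\mathbf x')$. There are $m$ other lines. Put $s_1=s^\circ(\mathbf x)$ and $s_2=s^\circ(\mathbf x')$, which are orthonormal.

Let $K\le N/4$ be a multiple of $R$. Divide $[0,1/R]\times[0,1]$ into $J=K^2/R$ squares of side $1/K$. Fix a smooth function $0\le\phi\le1$ that is compactly supported in $(0,1)^2$ and equals $1$ on $[1/4,3/4]^2$. Let $\phi_j$ be its rescaling to square $j$, multiplied by $\eta K^{-\beta}$.

For $\omega\in[-1,1]^J$, put $\vartheta=\sum_j\omega_j\phi_j$. Then $\|\vartheta\|_{C^\beta}\le C\eta$, so both families below lie in $\mathcal S$ for a small constant $\eta$. The middle part of each square contains at least four pixels, and their number is comparable to $(N/K)^2$.

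**Step 1: rotations.** Let $O(\vartheta)$ be the $2\times2$ rotation by the angle $\vartheta$. For $\omega\in\{0,1\}^J$, set
$$[s(\mathbf x),s(\mathbf x')]=[s_1,s_2]\,O(\vartheta(\mathbf x)),$$
and keep $s=s^\circ$ elsewhere. Let $\tilde u$ be the image obtained by applying $O(\vartheta)$ to each pair $(u(\mathbf x),u(\mathbf x'))$. Its law does not depend on $\omega$, and
$$v(\mathbf x)+v(\mathbf x')=s_1\tilde u(\mathbf x)+s_2\tilde u(\mathbf x').$$
Reveal $\tilde u$ to the estimator. Only the $m$ lines not divisible by $p$ then depend on $\omega$.

Suppose $m=0$. Take $K=R$ and compare $\omega=0$ with $\omega=(1,\dots,1)$, using the same $\tilde u$ and noise. The data coincide, while both $\Pi$ and $v$ differ by at least $c$ in mean square. This proves the last assertion of the theorem.

Now let $m\ge1$ and $\sigma>0$. Flipping one $\omega_j$ changes $v$ at $O((N/K)^2)$ pairs of pixels. The changes at different pairs are independent and centered, with variance $O(\eta^2K^{-2\beta})$. The Kullback–Leibler divergence is therefore at most
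$$C\sigma^{-2}\frac mN\Big(\frac NK\Big)^2\eta^2K^{-2\beta}=C\eta^2\,\frac n{\sigma^2}K^{-2\beta-2}. \tag{B.1}$$
For $K=R\lceil(n/\sigma^2)^{1/(2\beta+2)}\rceil$ and small $\eta$, this is at most $1/2$. Assouad's lemma [17, Theorem 2.12] then says that every estimator of $\omega$ has worst-case expected Hamming error at least $J/4$.

On square $j$, the two choices of $\Pi$ are at squared $\|\cdot\|_N$-distance at least $cK^{-2\beta-2}$. Choosing the nearer one on each square shows that the risk of $\tilde\Pi$ is at least $cK^{-2\beta}\ge c(\sigma^2/n)^{\beta/(\beta+1)}$.

We need this bound only when $(\sigma^2/n)^{\beta/(\beta+1)}\ge n^{-\beta}$. In that case $K\le C\sqrt n\le N/4$, as required.

**Step 2: shears.** Let $K$ be the smallest multiple of $R$ with $J\ge4N_cn$. Then $\sqrt N\le K\le C\sqrt n\le N/4$. Set
$$s(\mathbf x)=s_1+\vartheta(\mathbf x)s_2,$$
and keep $s=s^\circ$ elsewhere. Give the $\omega_j$ independent priors with density $\cos^2(\pi\omega/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$.

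Put $u_1=u(\mathbf x)$ and $u_2=u(\mathbf x')+\vartheta u_1$. Then
$$v(\mathbf x)=(s_1+\vartheta s_2)u_1,\qquad v(\mathbf x')=s_2(u_2-\vartheta u_1). \tag{B.2}$$
Reveal the fields $u_1,u_2$, the other pixels, and the noise. The only further information in the data is $L\omega$, where $L=L(u_1)$ is a real matrix with $2N_cn\le J/2$ rows.

The logarithmic derivative of the joint density of $(\omega,u_1,u_2)$ with respect to $\omega_j$ is
$$\chi_j=-\pi\tan(\pi\omega_j/2)+2\operatorname{Re}\sum_{\mathbf x}\phi_j\,\overline{u_1}\,(u_2-\vartheta u_1).$$
With $V_j=\sum_{\mathbf x}\phi_j^2|u_1|^2$, we have $\mathbb E[\chi_j^2\mid u_1]=\pi^2+2V_j$.

Put $V=N^2K^{-2\beta-2}$. Since $K^2\ge N$ and $\beta\ge1$, we have $V\le1$. Clearly $\mathbb EV_j\le CV$. The reciprocal of a sum of $k\ge2$ independent standard exponential variables has mean $1/(k-1)$, so $\mathbb EV_j^{-1}\le C/V$. Thus
$$\mathbb E\chi_j^2\le C,\qquad\mathbb E[\chi_j^2/V_j]\le C/V. \tag{B.3}$$

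Let $b_j=b_j(u_1)>0$ be weights. Let $P$ be the projection onto $\ker L$ that is orthogonal for the quadratic form $\sum_jb_j\omega_j^2$. With the revealed variables fixed, any estimator $\tilde\omega\in[-1,1]^J$ is constant on each translate of $\ker L$. The density is $C^1$ and compactly supported in $\omega$. Integrating by parts along these translates gives
$$\mathbb E[\chi^\top P(\tilde\omega-\omega)]=\mathbb E\operatorname{tr}P\ge J/2 .$$
By Cauchy–Schwarz,
$$\mathbb E\sum_jb_j(\tilde\omega_j-\omega_j)^2\ \ge\ \frac{J^2}{4\sum_j\mathbb E[\chi_j^2/b_j]} .$$
By (B.3), the right side is at least $cJV$ both for $b_j=V$ and for $b_j=V_j$.

Replacing $\omega_j$ by $\omega_j'$ changes $\Pi$ on square $j$ by a sum of squares at least $cV(\omega_j-\omega_j')^2$. By (B.2), it changes $v$ there by $V_j(\omega_j-\omega_j')^2$. Given $\tilde\Pi$ or $\tilde v$, let $\tilde\omega_j$ be the best-fitting parameter on square $j$. The triangle inequality shows that both Bayes risks are at least
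$$cJV/N^2\ge cK^{-2\beta}\ge cn^{-\beta}.$$

**Step 3: noise.** Even with $s=s^\circ$ known and all lines observed, the Bayes risk for $v$ is $\sigma^2/(1+\sigma^2)\ge\sigma^2/2$. Combining the three steps proves the theorem. ∎

**Remark B.1.** Without texture the gain disappears. Use the shear with $J=4N_cm$ bumps depending on $x$ only, where $1\le m\le cN$, and take $u_1=u_2=1$. The data no longer depend on $t$, so $L$ has rank at most $J/2$. A vertex of $\ker L\cap[-1,1]^J$ has at least $J/2$ coordinates equal to $\pm1$. It gives the same data as $\omega=0$, while $\Pi$ and $v$ change by at least $cm^{-\beta}$ in $\|\cdot\|_N$.

## Appendix C. Proof of Theorem 4.4

Constants here may depend on $p_0$. The lower bound follows from Step 1 of Appendix B. Indeed, (B.1) holds for full sampling with $n=N^2$, and $K\le N/4$ for fixed $\sigma$ and large $N$.

For the upper bound, take $h=\lceil N^{\beta/(\beta+1)}\rceil$ and form cells and pairs on the full $N\times N$ grid. Sums over $t$ run over middle positions. Let
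$$r(d)=\#\{(k,k')\in\Omega^2:k-k'\equiv d \pmod N\}.$$
By the bounded differences inequality, $\min_dr(d)\ge p_0^2N/2$ except with probability $Ne^{-cN}$. We work on this event. The Fourier multiplier $\mathcal L$ in $x$ with symbol $N/r(d)$ is then real, symmetric and bounded on $\ell^2$.

Put $z=A^*\Delta y$, $z_0=A^*A\,\Delta(sf)$ and $\hat\Sigma=\mathcal L[zz^*]-2\sigma^2I$. If a centered field has independent pixels, applying $A^*A$ transforms its pointwise covariance by the multiplier $r(d)/N$. Hence
$$\mathbb E[\hat\Sigma\mid\Omega]=\Sigma+\mathcal L[z_0z_0^*],\qquad\Sigma=\varrho\,ss^*+O(1/N),$$
where $\Sigma$ is the covariance of $\Delta(s\xi)$ and $\varrho(x,t)=\rho(x,t)^2+\rho(x,t+1)^2\in[c,C]$.

Fix a monomial of degree at most $2\ell$ on the unit square. Let $\chi_j$ be its rescaling to cell $j$, extended by zero, and put $E_j=h^{-2}\sum_{x,t}\chi_j(\hat\Sigma-\Sigma)$. We claim that
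$$\sum_j\mathbb E|E_j|^2\le CN^2h^{-4}. \tag{C.1}$$
Given $\Omega$, the field $z-z_0$ is Gaussian with covariance operator at most $CI$. Split $h^2E_j$ into three parts.

- The centered quadratic part has variance at most $C|\mathcal L\chi_j|^2\le Ch^2$. These variances sum to at most $CN^2$.
- The linear part has variance at most $C\sum_{x,t}|\mathcal L\chi_j|^2|z_0|^2$. Cauchy–Schwarz gives $\sum_j|\mathcal L\chi_j(x,t)|^2\le Ch$, and $\sum_{x,t}|z_0|^2\le CN$. These variances sum to at most $ChN$.
- The remaining part is $\sum_{x,t}\chi_j\mathcal L[z_0z_0^*]$. The $t$-factor of $\chi_j$ is common to a strip. Summing over $t$ first, and then using Cauchy–Schwarz and the boundedness of $\mathcal L$, shows that the squares sum to at most $Ch\sum_x(\sum_t|z_0(x,t)|^2)^2$.

For the last part, write $F=\Delta(sf)$, with unitary Fourier transform $\hat F$ in $x$. Then
$$z_0(x,\cdot)=p_0F(x,\cdot)+N^{-1/2}\sum_k(1_{k\in\Omega}-p_0)e^{2\pi ikx/N}\hat F(k,\cdot).$$
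Expanding the fourth moment of this sum of independent vectors and using Parseval's identity gives $\mathbb E|z_0(x,\cdot)|^4\le C$. The last part therefore contributes at most $ChN$, and (C.1) follows.

On each cell, choose a coil $l_0$ maximizing $\sum\hat\Sigma_{ll}$. For each $l$, find the polynomial $w_l$ of degree at most $\ell$ satisfying
$$h^{-2}\sum_{\rm cell}\chi\,(\hat\Sigma_{ll_0}-w_l\hat\Sigma_{l_0l_0})=0$$
for all rescaled monomials $\chi$ of degree at most $\ell$. Let $\hat\Pi$ project onto $(w_l)_l$. Use a fixed projector if the system is singular or the event above fails.

Let $E$ be the largest of the moment errors $|E_j|$ on the cell, over the finitely many monomials. If $E\le c$, then $|s_{l_0}|\ge c$ throughout the cell, and the system has a uniformly bounded inverse. The Taylor polynomial of $s_l/s_{l_0}$ solves it up to $C((h/N)^\beta+N^{-1}+E)$. Consequently
$$|\hat\Pi-\Pi|\le C\big((h/N)^\beta+N^{-1}+E\big)$$
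on the cell. If $E>c$, this holds trivially. Squaring, summing over cells and using (C.1) gives
$$\mathbb E\|\hat\Pi-\Pi\|_N^2\le C\big((h/N)^{2\beta}+h^{-2}\big)\le CN^{-2\beta/(\beta+1)}.\qquad∎$$
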